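\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\aver}[1]{\langle #1\rangle}

\title{A short proof of the last-iterate bound for SGD with and without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong and Zhou recently bounded the last iterate of stochastic gradient descent (SGD) on convex, $\beta$-smooth losses for every constant stepsize $\eta<2/\beta$, with or without replacement. In the interpolation regime their rate is $\cO((\log T)^3/(T\log\log T))$. We give a short, self-contained proof of their full theorem, including the noise term. We compare two iterates by deleting a block of samples, and we average over the position of the block. This removes the need to restart the algorithm conditionally on its past. It also improves the dependence on $2-\eta\beta$ by one power.
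\end{abstract}

\section{Introduction}

Given $n$ convex, $\beta$-smooth losses $f(\,\cdot\,;z)$ on $\bbR^d$, we wish to solve
\[
  \min_{x\in\bbR^d}F(x),\qquad F(x):=\frac1n\sum_{z=1}^n f(x;z).
\]
Stochastic gradient descent (SGD) with stepsize $\eta$ computes
\begin{equation}\label{eq:sgd}
  x_{t+1}=x_t-\eta\nabla f(x_t;z_t),\qquad t=0,\dots,T-1,
\end{equation}
where the indices $z_t$ are drawn uniformly from $[n]$, either \emph{with replacement} (WR) or \emph{without replacement} (WOR). Our subject is the expected loss of the last iterate $x_T$.

When the losses have a common minimizer, \citet{SK} proved the rate $\cO((\log T)^3/T)$ under WR for every fixed $\eta\in(0,2/\beta)$. \citet{ZZ} gained a factor of $\log\log T$ and extended the result to one pass of WOR. Both papers also allow gradient noise at the minimizer. Much of the proof of Zhong and Zhou deals with the interaction between this noise and WOR sampling: once one conditions on the past, the noise of the unused samples is no longer centered. This note gives a proof that avoids such conditioning.

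\subsection{Summary of contributions}

Theorem~\ref{thm:main} contains the main theorem of \citet[Theorem~2.1]{ZZ}, with one power of $\delta^{-1}$ removed from each term, where $\delta=\min\{1,2-\eta\beta\}$. As in the earlier proofs, we bound first the gradients and then the losses by comparing time scales. The simplification comes from two observations.

First, the position of the deleted block can be chosen separately for each comparison, by averaging (Lemma~\ref{lem:block}). The elementary regret inequality then controls every comparison by one number $K$, an average of expected losses and squared gradients along the original run. This replaces the cyclic-shift construction, the displacement estimate for uncentered noise, and the conditional restarts of \citet[Section~3.2, Lemmas~4.4 and~4.7]{ZZ}. It also makes the displacement estimate of \citet[Lemma~3]{SK} unnecessary. Those two displacement estimates are where the extra factor $\delta^{-1}$ arose.

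Second, one leave-one-out coupling (Lemma~\ref{lem:one}) both bounds the sampling bias and converts the sampled loss into $F$. It is the only step in which WR and WOR are distinguished. The noise then enters only through the size of $K$.

\subsection{Related work}

\noindent{\bf Last-iterate bounds.} The standard passage from average to last iterates is the suffix averaging of \citet{ShamirZhang}. For smooth convex losses with a common minimizer, \citet{Attia} obtained the rate $\cO(T^{-1/2})$ at $\eta=1/\beta$. For quadratic losses, \citet{DD} proved the optimal rate $\cO(1/T)$. The proof of \citet{SK} is shorter than that of \citet{ZZ}, but it covers neither WOR nor the $\log\log T$ gain. We know of no other proof of the full theorem.

\medskip
\noindent{\bf Sampling without replacement.} \citet{NJN}, \citet{Sherman} and \citet{Liu} control the bias of WOR sampling by coupling permutations and using the stability of SGD \citep{Hardt}. \citet{ChenZhang} obtain last-iterate bounds over several passes when $\eta\beta$ is of order at most $1/\log T$. Here we allow all $\eta\beta<2$ but only one pass.

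\medskip
\noindent{\bf Borrowed ideas.} Block deletion and the dyadic comparison of gradient moments, which appears below as~\eqref{eq:N}, are due to \citet{SK}. Using a shortened run as the comparator in the regret inequality, and gaining $\log\log T$ by skipping scales, are due to \citet{ZZ}. So is the use of a leave-one-out run in the final step. We track the smallest expected loss in each window, as \citet{JNN} do, which spares us the algebra of suffix averages. \citet{DD} average over the position of a single deleted sample in their analysis of the quadratic case.

\section{Main results}

\subsection{Problem setup}

Each $f(\,\cdot\,;z)$ is convex and has a $\beta$-Lipschitz gradient in the Euclidean norm $\|\cdot\|$. The starting point $x_0$ is deterministic, and $F$ attains its minimum at a point $x^\ast$. Put
\[
  R=\|x_0-x^\ast\|,\qquad
  \cG(x)=\frac1n\sum_{z=1}^n\|\nabla f(x;z)\|^2,\qquad
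  \sigma_\ast^2=\cG(x^\ast).
\]
We speak of the \emph{interpolation regime} if $\sigma_\ast=0$ and of the \emph{low-noise regime} otherwise. No upper bound on $\sigma_\ast$ is assumed.

Under WR, $T\ge1$ is arbitrary and $(z_0,\dots,z_{T-1})$ is uniform on $[n]^T$. Under WOR, $1\le T\le n$ and this list is uniform among the lists with distinct entries. The letter $C$ denotes an absolute constant, which may change from line to line.

\subsection{Main results}

Write $\ell_T=\log(T+2)$ and $\lambda_T=\log(\ell_T+2)$.

\begin{theorem}\label{thm:main}
Let $0<\eta<2/\beta$ and $\delta=\min\{1,2-\eta\beta\}$. Under either sampling rule, the iteration~\eqref{eq:sgd} satisfies
\[
  \bbE[F(x_T)-F(x^\ast)]\le C\,\frac{\ell_T^3}{\lambda_T}
  \left[\frac{R^2}{\delta^2\eta T}+\frac{\eta\sigma_\ast^2}{\delta^3}\right].
\]
\end{theorem}

The theorem of \citet{ZZ} has $\delta^3$ and $\delta^4$ in place of $\delta^2$ and $\delta^3$, so it follows because $\delta\le1$. The proof also yields their corollary for the stepsize $1/\beta$, including its gradient bound.

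\begin{corollary}\label{cor:inter}
If $\sigma_\ast=0$ and $\eta=1/\beta$, then under either sampling rule
\[
  \bbE[F(x_T)-F(x^\ast)]\le\frac{C\beta R^2\ell_T^3}{T\lambda_T},\qquad
  \bbE[\cG(x_T)]\le\frac{C\beta^2R^2\ell_T^2}{T}.
\]
\end{corollary}

Section~\ref{sec:inter} bounds the last iterate in terms of $K$ and deduces the corollary. Section~\ref{sec:noise} bounds $K$ in the presence of noise, which gives the theorem.

\section{Interpolation regime}\label{sec:inter}

The hypothesis $\sigma_\ast=0$ is used only in the proof of Corollary~\ref{cor:inter} at the end of this section. Everything before that holds for all $\sigma_\ast$, all $\eta\in(0,2/\beta)$, and both sampling rules.

\subsection{Preliminaries}

Translate so that $x^\ast=0$, and set
\[
  h_z(x)=\eta\bigl(f(x;z)-f(0;z)\bigr),\qquad g_t=\nabla h_{z_t}(x_t).
\]
Then $h_z$ is convex and $\eta\beta$-smooth, $h_z(0)=0$, and $x_{t+1}=x_t-g_t$. For $0\le t<T$ let
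\[
  a_t=\bbE\,h_{z_t}(x_t),\qquad b_t=\bbE\|g_t\|^2,
\]
and define
\[
  B=\sum_{t=0}^{T-1}b_t,\qquad K=\frac1T\sum_{t=0}^{T-1}\bigl(b_t+4|a_t|\bigr).
\]
We use two standard one-step inequalities. In the first, the comparison point $y$ stays fixed. In the second, it takes a step as well.

\begin{lemma}\label{lem:step}
Let $z\in[n]$, $x,y\in\bbR^d$, $g=\nabla h_z(x)$ and $g'=\nabla h_z(y)$. Then
\begin{align}
  \|(x-g)-y\|^2&\le\|x-y\|^2+\|g\|^2-2h_z(x)+2h_z(y),\label{eq:regret}\\
  \|(x-g)-(y-g')\|^2&\le\|x-y\|^2-\tfrac\delta2\|g-g'\|^2.\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
Expand the squares. For~\eqref{eq:regret}, convexity gives $\aver{g,x-y}\ge h_z(x)-h_z(y)$. For~\eqref{eq:contract}, use the co-coercivity $\aver{g-g',x-y}\ge\|g-g'\|^2/(\eta\beta)$ of a convex $\eta\beta$-smooth function \citep[Theorem~2.1.5]{Nesterov}, together with $2/(\eta\beta)-1\ge\delta/2$.
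\end{proof}

\subsection{Deleting samples}

Under both rules, deleting the entries in fixed positions from $(z_0,\dots,z_{T-1})$ leaves a list distributed like an initial segment of the original. In particular,
\begin{equation}\label{eq:exch}
  \bbE\,h_{z_k}(x_r)=a_r,\qquad 0\le r\le k<T.
\end{equation}
By the \emph{output} of a list we mean the point that SGD reaches from $x_0$ using that list. If $y$ is the output of $(z_0,\dots,z_{t-1})$ with $z_r,\dots,z_{r+p-1}$ deleted, then
\begin{equation}\label{eq:stable}
  \|x_t-y\|\le\|x_{r+p}-x_r\|.
\end{equation}
Indeed, $x_t$ and $y$ arise from $x_{r+p}$ and $x_r$ by the same sequence of update maps, and these maps are nonexpansive by~\eqref{eq:contract}.

The next lemma places a copy of an earlier iterate $x_s$ close to $x_t$.

\begin{lemma}\label{lem:block}
Let $0\le s\le t<T$ and $p=t-s$. There is a random point $y$ such that $(y,z_t,\dots,z_{T-1})$ has the law of $(x_s,z_s,\dots,z_{T-1-p})$ and
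\[
  \bbE\|x_t-y\|^2\le\frac{pTK}{s+1}.
\]
\end{lemma}

\begin{proof}
For $0\le r\le s$, let $y_r$ be the output of $(z_0,\dots,z_{t-1})$ with $z_r,\dots,z_{r+p-1}$ deleted. Each $y_r$ has the required joint law. Sum~\eqref{eq:regret} over the deleted steps with comparison point $x_r$. With~\eqref{eq:stable} and~\eqref{eq:exch}, this gives
\[
  \bbE\|x_t-y_r\|^2\le\bbE\|x_{r+p}-x_r\|^2
  \le\sum_{i=0}^{p-1}\bigl(b_{r+i}-2a_{r+i}+2a_r\bigr).
\]
Now sum over $r=0,\dots,s$. By the definition of $K$, each of the $p$ values of $i$ contributes at most $TK$. Hence one of the $s+1$ points $y_r$ satisfies the bound.
\end{proof}

Deleting a single sample lets us compare $z_t$ with an index independent of the whole run.

\begin{lemma}\label{lem:one}
Let $0\le t<T$, and let $z$ be uniform on $[n]$ and independent of the samples. There is a random point $y$ such that $(y,z)$ has the law of $(x_t,z_t)$ and
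\[
  \bbE\|x_{t+1}-y\|^2\le\frac{B}{t+1}.
\]
\end{lemma}

\begin{proof}
If the sampling is WOR and $z=z_j$ for some $j\le t$, set $J=j$. In all other cases, draw $J$ uniformly from $\{0,\dots,t\}$ with fresh randomness. Then $J$ is uniform and independent of the samples. This is clear under WR. Under WOR, given the samples, each value of $J$ has probability
\[
  \frac1n+\Bigl(1-\frac{t+1}n\Bigr)\frac1{t+1}=\frac1{t+1}.
\]

Delete $z_J$ from $(z_0,\dots,z_t)$ and append $z$. Under WR the new list has independent uniform entries. Under WOR its entries are distinct and its law is invariant under relabelings of $[n]$, so it is uniform among such lists. In both cases it has the law of $(z_0,\dots,z_t)$.

Let $y$ be the output of its first $t$ entries. Then $(y,z)$ has the stated law. By~\eqref{eq:stable},
\[
  \bbE\|x_{t+1}-y\|^2\le\bbE\|g_J\|^2=\frac{b_0+\dots+b_t}{t+1}\le\frac B{t+1}.\qedhere
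\]
\end{proof}

\subsection{Trajectory comparison}

For the window consisting of the last $l$ steps, define
\[
  N_l=\Bigl(\frac1l\sum_{k=T-l}^{T-1}b_k\Bigr)^{1/2},\qquad
  A_l=\min_{T-l\le k<T}a_k.
\]
Long windows are controlled directly by $K$, while $N_1^2=b_{T-1}$ and $A_1=a_{T-1}$ are the quantities we need. Lemma~\ref{lem:block} lets us pass from long windows to short ones.

\begin{lemma}\label{lem:window}
For positive integers $l$ and $L$,
\begin{align}
  N_l&\le N_{2l}+2\sqrt{K/\delta}&&\text{if }2l\le(T+1)/2,\label{eq:N}\\
  A_l&\le A_L+\tfrac12N_l^2+KL/l&&\text{if }l\le L\le(T+1)/2.\label{eq:A}
\end{align}
\end{lemma}

\begin{proof}
Put $t=T-l$. In each part we choose a time $s\ge(T-1)/2$ and take $y$ from Lemma~\ref{lem:block}, so that $\bbE\|x_t-y\|^2\le2K(t-s)$.

For~\eqref{eq:N}, split the last $2l$ steps into two halves. On one of them the mean of $b_k$ is at most $N_{2l}^2$. Let $s\in\{t-l,t\}$ be its first index. Run SGD from $y$ on the samples $z_t,\dots,z_{T-1}$, and call the resulting gradients $g'_t,\dots,g'_{T-1}$. By the equality of laws, $\bbE\|g'_{t+i}\|^2=b_{s+i}$. This and the sum of~\eqref{eq:contract} over the last $l$ steps give
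\[
  \frac1l\sum_{k=t}^{T-1}\bbE\|g'_k\|^2\le N_{2l}^2,\qquad
  \frac1l\sum_{k=t}^{T-1}\bbE\|g_k-g'_k\|^2\le\frac{2\,\bbE\|x_t-y\|^2}{\delta l}\le\frac{4K}\delta.
\]
The triangle inequality in $L^2$ yields~\eqref{eq:N}.

For~\eqref{eq:A}, choose $s\ge T-L$ with $a_s=A_L$. If $s>t$, then $A_l=A_L$ and there is nothing to prove. Otherwise, the equality of laws and~\eqref{eq:exch} give $\bbE\,h_{z_k}(y)=a_s$ for $t\le k<T$. Keeping $y$ fixed and summing~\eqref{eq:regret} over the last $l$ steps, we obtain
\[
  2l(A_l-A_L)\le2\sum_{k=t}^{T-1}(a_k-a_s)
  \le\bbE\|x_t-y\|^2+lN_l^2\le2KL+lN_l^2.\qedhere
\]
\end{proof}

We iterate~\eqref{eq:N} with ratio $2$, and~\eqref{eq:A} with a ratio of order $\log T$.

\begin{theorem}\label{thm:K}
Under either sampling rule,
\[
  \eta\,\bbE[F(x_T)-F(x^\ast)]\le\frac{CK\ell_T^3}{\delta\lambda_T},\qquad
  \eta^2\,\bbE[\cG(x_T)]\le\frac{CK\ell_T^2}{\delta}.
\]
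\end{theorem}

\begin{proof}
Let $m=\lfloor\log_2(T+1)\rfloor$ and $q=\lceil\log_2(m+1)\rceil$. Then $1\le q\le m$ and $2^q\le2m$. Up to absolute constant factors, $m$ equals $\ell_T$ and $q$ equals $\lambda_T$.

The length $M=2^{m-1}$ satisfies $T/4<M\le(T+1)/2$. The definition of $K$ therefore gives $N_M^2\le4K$ and $A_M\le K$. At most $m-1$ applications of~\eqref{eq:N} show that
\[
  N_l^2\le4m^2K/\delta\qquad\text{for }l=1,2,4,\dots,M.
\]
Next, apply~\eqref{eq:A} to consecutive lengths in the sequence $\min\{2^{iq},M\}$, $i\ge0$. This sequence goes from $1$ to $M$ in $\lceil(m-1)/q\rceil\le2m/q$ steps, and each step costs at most $2m^2K/\delta+2^qK\le4m^2K/\delta$. Thus
\begin{equation}\label{eq:last}
  a_{T-1}\le K+\frac{8m^3K}{\delta q},\qquad b_{T-1}\le\frac{4m^2K}{\delta}.
\end{equation}

Finally, take $(y,z)$ from Lemma~\ref{lem:one} with $t=T-1$, so that $\bbE\|x_T-y\|^2\le B/T\le K$. Since $h_z$ is $2$-smooth,
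\begin{align*}
  h_z(x_T)&\le h_z(y)+\aver{\nabla h_z(y),x_T-y}+\|x_T-y\|^2\\
  &\le h_z(y)+\tfrac12\|\nabla h_z(y)\|^2+\tfrac32\|x_T-y\|^2,\\
  \|\nabla h_z(x_T)\|^2&\le2\|\nabla h_z(y)\|^2+8\|x_T-y\|^2.
\end{align*}
Take expectations. As $z$ is independent of $x_T$, and $(y,z)$ has the law of $(x_{T-1},z_{T-1})$, we get
\begin{align*}
  \eta\,\bbE[F(x_T)-F(x^\ast)]&\le a_{T-1}+\tfrac12b_{T-1}+\tfrac32K,\\
  \eta^2\,\bbE[\cG(x_T)]&\le2b_{T-1}+8K.
\end{align*}
By~\eqref{eq:last}, the right-hand sides are at most $13m^3K/(\delta q)$ and $16m^2K/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inter}]
Here $\delta=1$, $\nabla h_z(0)=0$ and $h_z\ge0$, so $a_t\ge0$. Summing~\eqref{eq:contract} and~\eqref{eq:regret} along the run with $y=0$ gives $B\le2R^2$ and $2\sum_ta_t\le R^2+B$, respectively. Hence $K\le8R^2/T$, and Theorem~\ref{thm:K} gives both bounds.
\end{proof}

\section{Low-noise regime}\label{sec:noise}

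Theorem~\ref{thm:K} already allows noise, so only the estimate of $K$ remains.

\subsection{Average estimate}

We again apply Lemma~\ref{lem:step} with $y=0$. A sampling bias now appears, and Lemma~\ref{lem:one} bounds it.

\begin{lemma}\label{lem:K}
Let $\sigma=\eta\sigma_\ast$. Under either sampling rule,
\[
  K\le C\Bigl(\frac{R^2}{\delta T}+\frac{\sigma^2}{\delta^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\zeta_z=\nabla h_z(0)$. For uniform $z$, we have $\bbE\,\zeta_z=0$ and $\bbE\|\zeta_z\|^2=\sigma^2$. Put $e_t=\bbE\aver{\zeta_{z_t},x_t}$ and $S=\sigma\sqrt{TB}$.

Take $(y,z)$ from Lemma~\ref{lem:one}. Since $\zeta_z$ is centered and independent of $x_{t+1}$,
\[
  |e_t|=\bigl|\bbE\aver{\zeta_z,y}\bigr|=\bigl|\bbE\aver{\zeta_z,y-x_{t+1}}\bigr|
  \le\sigma\sqrt{\frac B{t+1}}.
\]
Therefore $\sum_t|e_t|\le2S$.

To bound $B$, apply~\eqref{eq:contract} to the points $x_t$ and $0$. With $\zeta=\zeta_{z_t}$, it reads
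\[
  \|x_{t+1}\|^2+2\aver{\zeta,x_t-g_t}+\|\zeta\|^2+\tfrac\delta2\|g_t-\zeta\|^2\le\|x_t\|^2.
\]
The last two terms on the left add up to at least $\frac\delta4\|g_t\|^2$. Take expectations and sum over $t$. By Cauchy--Schwarz, $\sum_t\bbE\aver{\zeta_{z_t},g_t}\le S$, so
\[
  \frac\delta4B\le R^2+6S\le R^2+\frac\delta8B+\frac{72T\sigma^2}\delta.
\]
It follows that $B\le8R^2/\delta+576\,T\sigma^2/\delta^2$.

For the losses, summing~\eqref{eq:regret} with $y=0$ gives $2\sum_ta_t\le R^2+B$. Convexity gives $a_t\ge e_t$, and hence $|a_t|\le a_t+2|e_t|$. Using $2S\le B+T\sigma^2$, we conclude that
\[
  TK=B+4\sum_t|a_t|\le2R^2+3B+16S\le2R^2+11B+8T\sigma^2.
\]
Substituting the bound on $B$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Insert Lemma~\ref{lem:K} into Theorem~\ref{thm:K} and divide by $\eta$:
\[
  \bbE[F(x_T)-F(x^\ast)]
  \le\frac{C\ell_T^3}{\eta\delta\lambda_T}\left[\frac{R^2}{\delta T}+\frac{\eta^2\sigma_\ast^2}{\delta^2}\right]
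  =C\,\frac{\ell_T^3}{\lambda_T}\left[\frac{R^2}{\delta^2\eta T}+\frac{\eta\sigma_\ast^2}{\delta^3}\right].
\]
This is the claimed bound. \qed

\section{Conclusion}

The bound of \citet{ZZ} follows from two one-step inequalities and two ways of deleting samples, with a better dependence on $2-\eta\beta$. The dependence on $T$ is unchanged: iterating~\eqref{eq:N} costs $(\log T)^2$, and iterating~\eqref{eq:A} costs a further $\log T/\log\log T$. We do not know whether either factor is necessary.

\end{document}
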